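\documentclass[12pt,journal,letterpaper,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,cite}

\theoremstyle{plain}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{thm}{Theorem}

\begin{document}
\title{Generalized Ambiguity Decomposition from One Application of Jensen's Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An ensemble benefits from disagreement among its experts. The generalized ambiguity decomposition (GAD) theorem of Audhkhasi, Sethy, Ramabhadran, and Narayanan quantifies this benefit for twice-differentiable loss functions. Its original proof combines three Taylor bounds with the ambiguity decomposition for squared error. We show that the theorem is Jensen's inequality for a single function, whose convexity takes one line to check. The same argument gives a smaller error term. We also make explicit a sign condition which the original proof uses without stating. This condition holds automatically for every loss which is convex or is minimized at the target, and the theorem is false without it.
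\end{abstract}

\section{Introduction}
Averaging the outputs of several classifiers or regressors, called experts, is a standard way to improve prediction. Fix an input $X$ and a real target $Y$, and let the real numbers $f_1,\ldots,f_K$ be the predictions of $K$ experts at $X$. The ensemble predicts
\begin{align}\label{eq:ensemble}
 f &= \sum_{k=1}^K w_k f_k \quad\text{where } w_k \geq 0 \text{ and } \sum_{k=1}^K w_k = 1 \;.
\end{align}
Under squared error, the gain from averaging is given by the ambiguity decomposition (AD) of Krogh and Vedelsby~\cite{krogh}:
\begin{align}\label{eq:ad}
 (Y-f)^2 &= \sum_{k=1}^K w_k (Y-f_k)^2 - V \quad\text{where } V = \sum_{k=1}^K w_k (f_k-f)^2 \;.
\end{align}
Audhkhasi et al.~\cite[Theorem~1]{gad} extended AD to twice-differentiable losses. Their generalized ambiguity decomposition (GAD) theorem bounds the ensemble loss by the weighted expert loss, minus a diversity term, plus an error term which depends on how much the curvature of the loss varies.

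Later studies developed other decompositions. Jiang et al.~\cite{jiang} and Buschj\"ager et al.~\cite{gncl} expand the loss to second order about $f$, and obtain diversity terms which differ from the one in GAD. Wood et al.~\cite{wood} obtain exact decompositions for Bregman divergences by adapting the combination rule to the loss. We know of no published proof of the GAD theorem other than the original one.

A separate line of work bounds the gap in Jensen's inequality~\cite{jensen} by means of second derivatives. It goes back to H\"older~\cite{holder}, and Liao and Berg~\cite{liao} give a sharper form. Mercer~\cite{mercer} and Pe\v{c}ari\'c et al.~\cite{pecaric} compare the Jensen gaps of two functions through their second derivatives. Alamri et al.~\cite{alamri} similarly use curvature to compare predictive disagreement under two losses. We borrow a classical device from this literature, which is to add a quadratic to a function until it becomes convex~\cite[Chapter~6]{steele}.

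The contribution of this paper is the observation that all the terms of GAD fit into one such convex function. The resulting proof needs neither Taylor's theorem nor AD, and it does not estimate the diversity term separately.

We give the proof in Section~\ref{sec:gad}. Section~\ref{sec:loss} examines the sign condition, and Section~\ref{sec:compare} compares the proof with earlier arguments. Section~\ref{sec:concl} concludes the paper.

\section{Generalized Ambiguity Decomposition (GAD) Theorem}\label{sec:gad}
Our only tool is Jensen's inequality. We recall its textbook proof to keep the argument self-contained.

\begin{lem}\label{lem:jensen}{\bf (Jensen's Inequality~\cite{holder,jensen})}\\
If $g'' \geq 0$ on an interval containing $f_1,\ldots,f_K$, then $g(f) \leq \sum_{k=1}^K w_k g(f_k)$.
\end{lem}
\begin{proof}
The interval contains $f$. Since $g'$ is non-decreasing, $g(z) - g'(f)z$ is smallest at $z = f$. Hence $g(f_k) \geq g(f) + g'(f)(f_k-f)$. Average over $k$ and use $\sum_k w_k(f_k-f) = 0$.
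\end{proof}

In what follows, primes on a loss function denote derivatives in its second argument.

\begin{thm}\label{thm:gad}{\bf (GAD Theorem~\cite{gad})}\\
Let $f$ be as in (\ref{eq:ensemble}), and let $\mathcal{B}$ be the smallest closed interval containing $Y,f_1,\ldots,f_K$. Let $l:\mathbb{R}\times\mathbb{R}\rightarrow\mathbb{R}$ be twice-differentiable in its second argument, with
\begin{align}
 M(Y) &= \sup_{z\in\mathcal{B}} l''(Y,z) \in [0,\infty) \;, \\
 M(f) &= \sup_{z\in\mathcal{B}} l''(f,z) \in (0,\infty) \;, \\
 m(Y) &= \inf_{z\in\mathcal{B}} l''(Y,z) > -\infty \;.
\end{align}
Then
\begin{align}\label{eq:gad}
 l(Y,f) &\leq \sum_{k=1}^K w_k l(Y,f_k) - \frac{M(Y)}{M(f)}\Big[\sum_{k=1}^K w_k l(f,f_k) - l(f,f)\Big] \nonumber \\
 &\quad + \frac{1}{2}\big(M(Y)-m(Y)\big)\sum_{k=1}^K w_k (Y-f_k)^2 \;.
\end{align}
\end{thm}
\begin{proof}
Put $c = M(Y)/M(f) \geq 0$ and $s = M(Y)-m(Y) \geq 0$. With $Y$ and $f$ held fixed, define
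\begin{align}\label{eq:g}
 g(z) &= l(Y,z) - c\,l(f,z) + \frac{s}{2}(Y-z)^2 \;.
\end{align}
On $\mathcal{B}$ we have $g'' \geq m(Y) - cM(f) + s = 0$. Lemma~\ref{lem:jensen} therefore gives
\begin{align}
 l(Y,f) - c\,l(f,f) \;\leq\; g(f) \;\leq\; \sum_{k=1}^K w_k g(f_k) \;.
\end{align}
Adding $c\,l(f,f)$ to both ends yields (\ref{eq:gad}).
\end{proof}

Inequality (\ref{eq:gad}) is exactly the conclusion of~\cite[Theorem~1]{gad}, with the same interval and constants. The hypotheses differ in two respects. We do not require $l''$ to be continuous, and we have written out the condition $M(Y) \geq 0$. The original proof relies on this condition in its last step, where an inequality is multiplied by $M(Y)/M(f)$. Section~\ref{sec:loss} shows that no proof can dispense with it.

The three summands of $g$ produce the three terms of GAD, namely the weighted expert loss, the diversity, and the error term. Following~\cite{gad}, write the diversity and the resulting approximation of the ensemble loss as
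\begin{align}
 d_l &= \frac{M(Y)}{M(f)}\Big[\sum_{k=1}^K w_k l(f,f_k) - l(f,f)\Big] \;, &
 l_{\text{GAD}}(Y,f) &= \sum_{k=1}^K w_k l(Y,f_k) - d_l \;.
\end{align}
The center of the quadratic in (\ref{eq:g}) has no effect on $g''$, so we are free to move it.

\begin{cor}\label{cor:error}{\bf (Sharper Error Bound for the GAD Approximation)}\\
Under the hypotheses of Theorem~\ref{thm:gad},
\begin{align}\label{eq:error}
 l(Y,f) - l_{\text{GAD}}(Y,f) &\leq \frac{1}{2}\big(M(Y)-m(Y)\big)\sum_{k=1}^K w_k (f_k-f)^2 \;.
\end{align}
\end{cor}
\begin{proof}
Repeat the proof of Theorem~\ref{thm:gad} with $(f-z)^2$ in place of $(Y-z)^2$.
\end{proof}

By (\ref{eq:ad}), this error term is smaller than the one in (\ref{eq:gad}) by $\frac{s}{2}(Y-f)^2$. It vanishes whenever the experts agree, even if they are all far from the target.

\section{Sign Condition for Common Loss Functions}\label{sec:loss}
We first verify $M(Y) \geq 0$ for two classes of losses, which together contain every loss treated in~\cite{gad}. We then consider the case $M(Y) < 0$.

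\subsection{Losses Minimized at the Target}
Suppose that a correct prediction incurs the least loss, so that $l(Y,\cdot)$ attains its minimum over $\mathbb{R}$ at $Y$. Since $Y \in \mathcal{B}$, we get $M(Y) \geq l''(Y,Y) \geq 0$. This covers every non-negative twice-differentiable loss with $l(Y,Y) = 0$, convex or not. Examples are the squared error and both smooth versions of the absolute error in~\cite{gad}.

\subsection{Convex Losses}
If $l(Y,\cdot)$ is convex, then $M(Y) \geq m(Y) \geq 0$. This covers the logistic loss $\log(1+e^{-Yz})$, the exponential loss $e^{-Yz}$, and the smooth hinge loss $\epsilon\log(1+e^{(1-Yz)/\epsilon})$ with $\epsilon > 0$.

\subsection{Functions with Negative Curvature}
If ``loss function'' is taken to mean an arbitrary smooth function, then the statement in~\cite{gad} is false as printed. Take $Y = 1$, $f_1 = -1$, $f_2 = 1$, $w_1 = w_2 = 1/2$, and
\begin{align}
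 l(y,z) &= y(1-z^2) + (1-y)z^4 \;.
\end{align}
Then $f = 0$, $\mathcal{B} = [-1,1]$, $l(Y,z) = 1-z^2$, and $l(f,z) = z^4$. Thus $M(Y) = m(Y) = -2$ and $M(f) = 12$, and (\ref{eq:gad}) reads $1 \leq 1/6$.

This failure is not special to the example. When $M(Y) < 0$, no further assumption on $l(Y,\cdot)$ can guarantee (\ref{eq:gad}) unless the ensemble is trivial.

\begin{thm}\label{thm:sign}{\bf (Necessity of the Sign Condition)}\\
Suppose that the hypotheses of Theorem~\ref{thm:gad} hold, except that $M(Y) < 0$. If $V = 0$, then (\ref{eq:gad}) holds. If $V > 0$, then $l(f,\cdot)$ can be replaced by a polynomial so that $l(Y,\cdot)$ is unchanged, $M(f)$ remains in $(0,\infty)$, and (\ref{eq:gad}) fails.
\end{thm}
\begin{proof}
If $V = 0$, every expert of positive weight predicts $f$, and (\ref{eq:gad}) reduces to the true statement $0 \leq \frac{1}{2}(M(Y)-m(Y))(Y-f)^2$.

Let $V > 0$. We have $f \neq Y$ because $M(Y) < 0 < M(f)$. For $\epsilon > 0$, we may therefore redefine $l(f,z) = \epsilon(z-f)^2 - (z-f)^4$ without changing $l(Y,\cdot)$. Then $M(f) = 2\epsilon$ and
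\begin{align}
 d_l &= \frac{M(Y)}{2}\Big[V - \frac{1}{\epsilon}\sum_{k=1}^K w_k (f_k-f)^4\Big] \longrightarrow +\infty \quad\text{as } \epsilon \downarrow 0 \;.
\end{align}
No other term of (\ref{eq:gad}) depends on $\epsilon$, so the inequality fails for small $\epsilon$.
\end{proof}

\section{Comparison with Earlier Arguments}\label{sec:compare}
\subsection{Proof by Taylor Bounds}
The proof in~\cite{gad} first establishes two lemmas, a two-sided quadratic Taylor bound and AD. It then bounds $l(Y,f_k)$ from below and $l(Y,f)$ from above by expanding about $Y$, and eliminates their common linear part. Next it uses AD to bring in the variance $V$. A third Taylor bound, this time for $l(f,f_k)$ about $f$, exchanges $V$ for the diversity. Our proof replaces both lemmas by Jensen's inequality, and the three expansions by the single check $g'' \geq 0$.

\subsection{Proof by Bounds on the Jensen Gap}
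The shortest alternative that we can assemble from known results is the following. For a twice-differentiable $\varphi$, H\"older's bounds~\cite{holder,steele,liao} state that
\begin{align}\label{eq:holder}
 \frac{V}{2}\inf_{\mathcal{B}}\varphi'' \;\leq\; \sum_{k=1}^K w_k\varphi(f_k) - \varphi(f) \;\leq\; \frac{V}{2}\sup_{\mathcal{B}}\varphi'' \;.
\end{align}
Apply the lower bound to $l(Y,\cdot)$ and the upper bound to $c\,l(f,\cdot)$, and subtract. This gives (\ref{eq:error}), and AD then gives (\ref{eq:gad}). Expanding about $f$ as in~\cite{jiang,gncl}, with the Lagrange remainder, leads to the same derivation. In particular, Corollary~\ref{cor:error} is also an easy consequence of classical results.

This route needs two quantitative estimates and AD. Each estimate in turn requires its own application of Taylor's theorem, or of Jensen's inequality to an auxiliary function. Like the original proof, the route passes through the variance $V$, which does not occur in (\ref{eq:gad}). The proof in Section~\ref{sec:gad} combines the functions before averaging. It thus averages only once, uses only the sign of a Jensen gap, and never introduces $V$.

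\section{Conclusion and Future Work}\label{sec:concl}
The GAD theorem follows from the convexity of the function in (\ref{eq:g}). This view shortens the proof to a few lines, improves the error term, and shows where the sign of $M(Y)$ enters. The argument works for any real $c$ and any $s \geq 0$ which make $g$ convex on $\mathcal{B}$, and the constants of~\cite{gad} are one such pair. It would be interesting to learn whether other pairs give better objectives for training diverse ensembles.

\end{document}
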